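# The number of iterations of the submodular-supermodular procedure, with applications to discriminative structure learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodular-supermodular procedure of Narasimhan and Bilmes seeks a minimizer of $f-g$ by repeatedly replacing $g$ with a modular lower bound obtained from a random permutation. Its authors asked whether the number of iterations is polynomial, and reported that it is small for Gaussian mutual informations. We show that the answer depends on whether the covariances are exact or estimated.

With exact covariances and zero tolerance, the procedure can take $2^{\Omega(n/\log n)}$ iterations on $n$ variables, with high probability from a random start. Suppose instead that $g$ is a Gaussian mutual information or entropy estimated from $N\ge n+10$ examples. The examples may be bounded data perturbed by Gaussian noise of variance $\sigma^2$, or independent Gaussian vectors with bounded second moments and covariance at least $\sigma^2I$. Then, for every $f$, the expected number of iterations is polynomial in $n$, $N$ and $1/\sigma$. We also prove an expected bound of $O(n^3\Gamma/\gamma)$ whenever the second differences of $g$ lie between $\gamma>0$ and $\Gamma$. These bounds concern the original stopping rule, which does not certify local optimality.

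## 1 Introduction

Differences of submodular functions arise whenever one information measure is traded against another, or against a cost with economies of scale. Narasimhan and Bilmes [1] introduced the problem of minimizing such a difference, together with a discrete analog of the concave-convex procedure [2]. They applied it to learning trees under the discriminative EAR criterion [3]. Their paper ends by asking for a polynomial bound on the number of iterations. It adds that few iterations were needed in their experiments, where both functions were Gaussian mutual informations estimated from samples.

Later bounds rely on a positive tolerance. Iyer and Bilmes [4] bound the number of iterations when each must improve the objective by a fixed factor. El Halabi, Orfanides and Hoheisel [5] obtain bounds inversely proportional to an additive tolerance. Neither bound remains finite as the tolerance tends to zero.

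In the other direction, finding an exact local minimum is PLS-complete [4, 6], and local search for maximum cut can take exponential time under every pivot rule [7, 8]. These results do not settle the question, because the procedure can draw an unhelpful permutation and stop long before it reaches a local minimum.

Smoothed analysis [9] has explained the speed of other descent methods, including $k$-means [10] and local search for maximum cut on complete graphs [11]. Those proofs show that every step, or every short sequence of steps, makes noticeable progress. No such statement holds here when $f$ is arbitrary, since all values of $f-g$ can be as close together as we like.

This paper answers the question of [1] with three results.

1. If all second differences of $g$ lie in $[\gamma,\Gamma]$ with $\gamma>0$, the expected number of iterations is $O(n^3\Gamma/\gamma)$ for every $f$ (Corollary 8).
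2. If $g$ is a Gaussian mutual information or entropy estimated from Gaussian or randomly perturbed data, the expected number of iterations is polynomial in the dimension, the sample size and the inverse noise level (Theorem 11). This covers the entire tree-learning algorithm of [1] (Corollary 12).
3. For Gaussian mutual informations with exact covariances, the procedure with zero tolerance can take $2^{\Omega(n/\log n)}$ iterations (Theorem 13). The trivial upper bound is $O(2^n)$.

The upper bounds come from counting permutations. A step that makes little progress usually ends near a prefix of the current permutation. Such a step can be reversed with little loss of information. Consequently, a long run of these steps must reach a set at which the procedure has a noticeable chance of stopping.

## 2 Preliminaries

Let $V$ be a ground set of size $n\ge2$. We write $+$ and $-$ for union and difference of sets, and omit braces around single elements.

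**Definition 1.** *For $g:2^V\to\mathbb R$, distinct $u,v\in V$ and $K\subseteq V-u-v$, the second difference of $g$ is*
$$\Delta_g(u,v\mid K)=g(K+u)+g(K+v)-g(K+u+v)-g(K).$$
*The function $g$ is submodular if all these numbers are nonnegative, and strictly submodular if they are all positive.*

Throughout, $g$ is submodular and $g(\emptyset)=0$. The *prefixes* of a permutation $\pi$ of $V$ are the sets $W_i=\{\pi(1),\dots,\pi(i)\}$ for $0\le i\le n$. Let $h_\pi$ be the modular function with $h_\pi(\pi(i))=g(W_i)-g(W_{i-1})$. The *slack* of a set $A$ is
$$s_\pi(A)=g(A)-h_\pi(A).$$
By a theorem of Edmonds [12], the slack is nonnegative and vanishes on prefixes. Let $R(g)$ be its maximum over all $\pi$ and $A$. Adding a modular function to $g$ changes neither slacks nor second differences.

**Lemma 2.** *Suppose that $a<b$, $u=\pi(a)\notin A$ and $v=\pi(b)\in A$. Then*
$$s_\pi(A)\ge\Delta_g(u,v\mid W_{b-1}-u)\qquad\text{and}\qquad s_\pi(A)\ge\Delta_g(u,v\mid W_{a-1}).$$
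*Moreover, $R(g)\le \frac{n^2}{4}\max\Delta_g$.*

*Proof.* Let $x,y$ be consecutive in a permutation, in that order, and let $K$ be the set preceding them. Exchanging them raises $h(y)$ by $\Delta_g(x,y\mid K)$, lowers $h(x)$ by the same amount, and changes nothing else. The slack of $A$ is therefore unchanged if both or neither belong to $A$. It falls by $\Delta_g(x,y\mid K)$ if only $y$ does.

Move $u$ to the right until it passes $v$. The slack never rises and stays nonnegative, so the last exchange gives the first inequality. Moving $v$ to the left gives the second. Finally, at most $n^2/4$ exchanges of a nonmember with a following member turn $A$ into a prefix. □

### 2.1 The procedure

We state the procedure for an arbitrary nonempty family $\mathcal F\subseteq2^V$ of feasible sets. In [1], $\mathcal F$ consists of the nonempty proper subsets of $V$.

---
**Algorithm 1:** the submodular-supermodular procedure with patience $r$

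$A\leftarrow\emptyset$
**repeat**
  draw $\pi$ uniformly among the permutations that have $A$ as a prefix
  **if** $A$ is a minimizer of $f-h_\pi$ over $\mathcal F$ **then** call the iteration *idle*
  **else** $A\leftarrow$ any minimizer of $f-h_\pi$ over $\mathcal F$
**until** $r$ consecutive iterations have been idle

---

The stopping test of [1] compares successive values of $\min_{\mathcal F}(f-h_\pi)$, and continues if the value has fallen by more than a tolerance $\delta\ge0$. Two consecutive idle iterations give equal values, so this test stops no later than patience $2$. For $\delta=0$ it never stops at an iteration that is not idle. By the *original procedure* we mean Algorithm 1 with this test. Upper bounds for $r=2$ apply to it, as do lower bounds for $r=1$ when $\delta=0$.

Submodularity of $f$ is needed only to carry out an iteration efficiently. Our upper bounds hold for any set function $f$, any $\mathcal F$ and any starting set.

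**Lemma 3.** *Let iteration $t$ use the permutation $\pi_t$ and end at $A_t$. Even if the stopping rule is ignored,*
$$\sum_{t\ge2}s_{\pi_t}(A_t)\le R(g).$$

*Proof.* Put $\phi=f-g$, so that $f-h_\pi=\phi+s_\pi$. For $t\ge2$, the set $A_{t-1}$ is a feasible prefix of $\pi_t$. Hence $\phi(A_t)+s_{\pi_t}(A_t)\le\phi(A_{t-1})$. Also,
$$\phi(A_1)\le\min_{\mathcal F}(\phi+s_{\pi_1})\le\min_{\mathcal F}\phi+R(g).$$
Summing proves the claim. □

The first inequality in this proof is strict unless the iteration is idle. Thus the procedure never returns to a set it has left, and it takes $O(r2^n)$ iterations.

### 2.2 Gaussian information measures

For a positive definite covariance matrix $\Sigma$, the entropy (up to a modular term) and the mutual information are
$$H(A)=\tfrac12\log\det\Sigma_A,\qquad I_\Sigma(A)=H(A)+H(V-A)-H(V).$$
Conditioning on further variables replaces $\Sigma$ by a Schur complement. If $\rho_{uv\cdot K}$ is the partial correlation of $u$ and $v$ given $K$, then
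$$\Delta_H(u,v\mid K)=-\tfrac12\log(1-\rho_{uv\cdot K}^2)\ge\tfrac12\rho_{uv\cdot K}^2,\tag{1}$$
$$\Delta_{I_\Sigma}(u,v\mid K)=\Delta_H(u,v\mid K)+\Delta_H(u,v\mid V-K-u-v).\tag{2}$$

In feature selection, $g$ is an entropy and $f$ is a cost. In the EAR criterion, $g$ is the mutual information between $A$ and $V-A$ given a separator variable, and $f$ is the same quantity conditioned also on the class. We take this $g$ to be computed by the Gaussian formula from the covariance pooled over the classes.

## 3 Bounding the number of iterations

Lemma 3 limits the number of iterations with large slack. To handle the others, we measure how far a set is from being a prefix.

**Definition 4.** *The word of $(\pi,A)$ is the binary string whose $i$th letter is $1$ when $\pi(i)\in A$. Its window is the substring from the first $0$ to the last $1$, and is empty when $A$ is a prefix.*

*For $\gamma>0$ and an integer $w\ge0$, the function $g$ is $(\gamma,w)$-rigid if the following holds for every $B\subseteq V$. With probability at least $1-\frac1{4n}$ over a uniform permutation $\pi$ with prefix $B$, every set $A$ whose window is longer than $w$ has $s_\pi(A)\ge\gamma$.*

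**Theorem 5.** *If $g$ is $(\gamma,w)$-rigid, the expected number of iterations with patience $r$ is at most*
$$1+2(n+r)\left(\frac{R(g)}{\gamma}+\bigl(8(n+1)2^w\bigr)^r\right).$$

### 3.1 Counting permutations

Let $p(A)$ be the probability that an iteration starting at $A$ is idle. The first step is to show that a set which is often reached with a short window has large $p(A)$.

**Lemma 6.** *Fix $A\in\mathcal F$. The number of permutations $\pi$ for which $A$ minimizes $f-h_\pi$ over $\mathcal F$ and has a window of length at most $w$ is at most*
$$2^w\,p(A)\,|A|!\,(n-|A|)!.$$

*Proof.* Given such a $\pi$, let $\pi'$ list $A$ first and $V-A$ second, each in the order inherited from $\pi$. Members of $A$ can only lose predecessors, and nonmembers can only gain them. By submodularity, $h_{\pi'}-h_\pi$ is nonnegative on the elements of $A$ and nonpositive on the others. Thus $A$ maximizes this modular function, and so $A$ also minimizes
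$$f-h_{\pi'}=(f-h_\pi)-(h_{\pi'}-h_\pi).$$
It follows that $\pi'$ is one of the $p(A)|A|!(n-|A|)!$ permutations that make an iteration from $A$ idle.

The permutation $\pi$ is determined by $\pi'$ and the word of $(\pi,A)$. Since $|A|$ is fixed, the word is determined by its window. A nonempty window starts with $0$ and ends with $1$, so there are at most $2^w$ possible windows. □

Put $p_0=1/(8(n+1)2^w)$, and call $A$ *sticky* if $p(A)\ge p_0$.

**Lemma 7.** *From any set, the probability that each of the next $n$ iterations ends at a nonsticky set with a window of length at most $w$ is at most $1/4$.*

*Proof.* Let $E_j$ be the event that the first $j$ iterations have this property, and define
$$\mu_j(A)=\binom n{|A|}\Pr[E_j\text{ and }A_j=A].$$
Then $\max\mu_0\le2^n$. A permutation $\pi$ can be drawn only from one of its prefixes, so
$$\Pr[E_j\text{ and }\pi_{j+1}=\pi]=\frac1{n!}\sum_{i=0}^n\mu_j(W_i)\le\frac{n+1}{n!}\max\mu_j.$$
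For a nonsticky $A$, sum this over the permutations counted in Lemma 6. This gives
$$\mu_{j+1}(A)\le(n+1)2^wp(A)\max\mu_j\le\tfrac18\max\mu_j.$$
For all other sets, $\mu_{j+1}(A)=0$. Therefore
$$\Pr[E_n]\le(n+1)\max\mu_n\le(n+1)4^{-n}\le\tfrac14.\qquad\square$$

*Proof of Theorem 5.* Continue the iterations forever, and divide those after the first into blocks of length $n+r$. Condition on the history before a block.

With probability at least $3/4$, the first $n$ permutations of the block all have the property in Definition 4. Together with Lemma 7, this shows that with probability at least $1/2$, one of these $n$ iterations has slack at least $\gamma$ or ends at a sticky set. After the first arrival at a sticky set, the next $r$ iterations are idle with probability at least $p_0^r$. Hence, within the block,
$$\Pr[\text{some slack is at least }\gamma]+p_0^{-r}\Pr[r\text{ consecutive iterations are idle}]\ge\tfrac12.$$

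Sum over the blocks that begin before the procedure stops. By Lemma 3, the first event occurs in at most $R(g)/\gamma$ of them. The second occurs in at most one. The expected number of these blocks is therefore at most $2(R(g)/\gamma+p_0^{-r})$. □

**Corollary 8.** *If $0<\gamma\le\Delta_g\le\Gamma$ everywhere, the original procedure takes $O(n^3\Gamma/\gamma)$ iterations in expectation.*

*For arbitrary submodular $g$ and $\lambda>0$, adding $\lambda|A||V-A|$ to both $f$ and $g$ preserves the objective and gives $O(n^3+nR(g)/\lambda)$ expected iterations.*

*Proof.* By Lemma 2, $g$ is $(\gamma,0)$-rigid and $R(g)\le n^2\Gamma/4$. Apply Theorem 5 with $r=2$. For the second claim, the added function has all second differences equal to $2\lambda$, and it increases $R(g)$ by at most $\lambda n^2/2$. □

### 3.2 Allowing small second differences

A covariance matrix has exponentially many partial correlations, and we cannot expect all of them to be far from zero (compare [13]). It turns out that a constant fraction of exceptions is harmless.

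**Proposition 9.** *Suppose that for every $C\subseteq V$ with $|C|\ge40$ and every $u\in V-C$:*

1. *at most $|C|/5$ elements $x\in C$ have $\Delta_g(u,x\mid V-C-u)<\gamma$;*
2. *at most $|C|/5$ elements $x\in C$ have $\Delta_g(u,x\mid C-x)<\gamma$.*

*Then $g$ is $(\gamma,w)$-rigid for $w=\lceil2\log_2n\rceil+84$.*

*Proof.* Let $\pi$ be uniform with prefix $B$. Fix positions $a<b$, and condition on $u=\pi(a)$ and $v=\pi(b)$. Suppose that some $A$ with $s_\pi(A)<\gamma$ has its window on positions $a,\dots,b$. Then $u\notin A$ and $v\in A$. By Lemma 2, each $x=\pi(i)$ with $a<i<b$ satisfies
$$\Delta_g(u,x\mid W_{i-1}-u)<\gamma\qquad\text{or}\qquad\Delta_g(v,x\mid W_{i-1})<\gamma,\tag{3}$$
according as $x\in A$ or $x\notin A$. Condition (3) does not mention $A$.

Reveal the positions after $|B|$ from left to right, and then the other positions from right to left. Consider the moment when a position $i$ with $a<i<b$ is revealed.

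- If $i>|B|$, then $W_{i-1}$ is known and $x$ is uniform in $C=V-W_{i-1}-v$. Apply hypothesis 1 to the pairs $(C+v,u)$ and $(C,v)$.
- If $i\le|B|$, then $W_i$ is known and $x$ is uniform in $C=W_i-u$. Apply hypothesis 2 to the pairs $(C,u)$ and $(C+u,v)$.

In either case, if $|C|\ge40$, at most $(2|C|+1)/5\le|C|/2$ choices of $x$ satisfy (3). At most $80$ positions have $|C|<40$. Thus, with $L=b-a+1$, condition (3) holds at all intermediate positions with probability at most $2^{82-L}$. Summing over $a$ and over $L>w$ gives at most $n2^{82-w}\le1/(4n)$. □

### 3.3 The role of the stopping rule

The bound of Theorem 5 is exponential in the patience. It cannot be made polynomial in $r$, because a sufficiently patient procedure finds local minima of arbitrary functions.

**Proposition 10.** *For every strictly submodular $g$ there is a submodular $f$ on which Algorithm 1, with $\mathcal F=2^V$ and $r=2n^2$, takes $2^{\Omega(n)}$ iterations in expectation.*

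*Proof.* Let $\gamma=\min\Delta_g$. For any $\psi:2^V\to[0,1]$, the function $f=g+\gamma\psi/2$ is submodular. By Lemma 2, the minimizers of $f-h_\pi$ are the prefixes with smallest $\psi$. An iteration can therefore be simulated with $n+1$ queries to $\psi$.

If a single insertion or deletion improves $A$, the improved set is a prefix with probability at least $1/n$. The procedure thus ends at a local minimum of $\psi$ with probability at least $1-2^ne^{-2n}$. Aaronson [14] proved that finding a local minimum on the $n$-cube with probability $2/3$ requires $\Omega(2^{n/2}/n^2)$ queries. Markov's inequality turns this into the claimed bound on the expectation. □

## 4 Learning discriminatively structured models from data

Let $X$ be an $N\times n$ data matrix with one example in each row, and let $0<\sigma\le1$. We consider two models.

- **Perturbed data.** $X=Y+\sigma G$, where $Y$ is any fixed matrix with entries in $[-1,1]$, and $G$ has independent standard normal entries.
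- **Gaussian data.** The rows are independent Gaussian vectors, possibly with different distributions. Each has covariance at least $\sigma^2I$, and each entry has second moment at most $1$.

The second model includes samples from Gaussian classes, after conditioning on the labels.

**Theorem 11.** *Let $X$ follow either model, with $N\ge n+10$. Fix the patience $r$ and a set $Z$ of variables, and let $U$ be the set of remaining variables. Using the sample covariance conditioned on $Z$, let $g$ be either the entropy on $U$ or the mutual information function on any $V\subseteq U$.*

*There is a quantity $T(X)$ with*
$$\mathbb E\,T(X)=O_r\!\left(n^{3r+1}+n^{17}\bigl(\sqrt N/\sigma\bigr)^5\right)$$
*that bounds the expected number of iterations simultaneously for all such $g$, all $f$, all $\mathcal F$ and all starting sets. In particular, $V$ and $f$ may depend on the data.*

*Proof.* In both models we can write $X=Y+\sigma G$ with $Y$ independent of $G$. For $v\in U$, let $x_v$ be column $v$ of $X/\sigma$, projected orthogonally to the all-ones vector and to the columns in $Z$. The Gram matrix of these vectors is a multiple of the conditional sample covariance.

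Given $Y$ and the columns in $Z$, the $x_v$ are independent Gaussian vectors with identity covariance, in a space of dimension $N-1-|Z|$. The tail bounds below hold under this conditioning. Put
$$M=\max_v\|x_v\|,\qquad d=\min_v\operatorname{dist}\bigl(x_v,\operatorname{span}\{x_u:u\ne v\}\bigr).$$
Each distance is measured in a space of dimension at least $10$, so $\Pr[d<t]\le nt^{10}$. Together with the moment bounds for Gaussian entries, this gives
$$\mathbb E\,d^{-9}=O(n),\qquad \mathbb E\,M^{15}=O\bigl(n(\sqrt N/\sigma)^{15}\bigr).\tag{4}$$

*The slack.* Every marginal value of the entropy of the Gram matrix lies in $[\log d,\log M]$. Its slacks are therefore at most $n\log(M/d)$. A slack of the mutual information is the sum of two slacks of the entropy, one for $(\pi,A)$ and one for the reversed permutation and $V-A$. Hence $R(g)\le2nM/d$.

*The second differences.* Fix $\theta\in(0,1]$, a set $C\subseteq U$ of size $m\ge40$, and $u\in U-C$. We define two tests on the elements $v\in C$.

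For the first test, let $e$ be the unit vector along the component of $x_u$ orthogonal to the vectors indexed by $U-C-u$. Say that $v$ fails if $|\langle e,x_v\rangle|<\theta$. Given the vectors outside $C$, these inner products are independent Gaussians of variance $1$. Any $k$ specified elements therefore all fail with probability at most $\theta^k$.

For the second test, write the component of $x_v$ orthogonal to the vectors indexed by $C-v$ as $d_ve_v$, where $d_v>0$ and $\|e_v\|=1$. Say that $v$ fails if
$$|\langle e_v,x_u\rangle|<\theta d_v/\|x_v\|.$$
Fix $J\subseteq C$ of size $k$, and condition on the vectors in $C$. The inner products indexed by $J$ are jointly Gaussian, and their covariance is the Gram matrix $Q$ of $(e_v)_{v\in J}$. The matrix $(\langle e_v,x_{v'}\rangle)_{v,v'\in J}$ is diagonal with entries $d_v$. The Cauchy–Binet formula, with the Cauchy–Schwarz and Hadamard inequalities, gives
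$$\prod_{v\in J}d_v\le\sqrt{\det Q}\,\prod_{v\in J}\|x_v\|.$$
The joint density is thus at most $(2\pi)^{-k/2}\prod_{v\in J}\|x_v\|/d_v$. Again, all $k$ elements fail with probability at most $\theta^k$.

Let $\Theta$ be the largest $\theta\le1$ for which at most a fifth of the elements fail each test, for every $(C,u)$. If $n\le40$, there are no tests and $\Theta=1$. Otherwise, a union bound over the test, the pair $(C,u)$ and the failing subset gives
$$\Pr[\Theta<\theta]\le\sum_{m\ge40}(2n)^{m+1}\theta^{m/5}\le\sum_{m\ge40}(n^7\theta)^{m/5}.$$
For $\theta=tn^{-7}$ with $t\le1/32$, this is at most $2t^8$. Hence
$$\mathbb E\,\Theta^{-6}=O(n^{42}).\tag{5}$$

Set $\gamma=\Theta^2d^2/(2M^4)$. By (1), an element $v$ that passes the first test at $\Theta$ has $\Delta_H(u,v\mid U-C-u)\ge\gamma$. One that passes the second has $\Delta_H(u,v\mid C-v)\ge\gamma$. The entropy on $U$ therefore satisfies both hypotheses of Proposition 9.

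For the mutual information on any $V\subseteq U$, equation (2) shows that the second differences in both hypotheses are at least $\Delta_H(u,v\mid C-v)$. The second test, which does not depend on $V$, thus verifies both hypotheses.

*The bound.* Proposition 9 and Theorem 5 allow us to take
$$T(X)=O_r\!\left(n^{3r+1}+n^2M^5\Theta^{-2}d^{-3}\right).$$
Hölder's inequality with exponents $(3,3,3)$, together with (4) and (5), completes the proof. □

The tree learner of [1, Algorithm 3] tries each variable as a separator, minimizes the EAR criterion over partitions of the other variables, and recurses on the two sides of the selected partition.

**Corollary 12.** *Suppose that the data follow either model with $N\ge n+10$, and that the tree learner uses the original procedure with $g$ computed from the pooled sample covariance. Then its expected total number of submodular minimizations is $O\bigl(n^{19}(\sqrt N/\sigma)^5\bigr)$.*

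*Proof.* There are fewer than $n$ splits, so each variable $z$ is tried as a separator fewer than $n$ times. Theorem 11, with $Z=\{z\}$ and $r=2$, covers all these calls, although their ground sets depend on the data. Sum over $z$. □

## 5 A worst-case example

In this section, $\mathcal F$ consists of the nonempty proper subsets and the first permutation is uniform, as in [1].

**Theorem 13.** *For every sufficiently large $n$ there are $n\times n$ correlation matrices $\Sigma_f$ and $\Sigma_g$, with eigenvalues in $[0.9,1.1]$, such that the following holds for $f=I_{\Sigma_f}$ and $g=I_{\Sigma_g}$. With probability $1-2^{-\Omega(n/\log n)}$, none of the first $2^{\Omega(n/\log n)}$ iterations is idle.*

*The same conclusion holds for the EAR criterion of a suitable pair of Gaussian classes with unequal priors.*

A long improving path is not enough, because the procedure will soon draw a permutation that misses the next step. We therefore let one long path repeatedly restart many short ones, which keep the procedure moving while it waits.

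### 5.1 Networks

A *network* has vertices arranged in layers, and two kinds of edges with positive weights. A *wire* runs from a vertex to a vertex in a later layer. A *link* acts on both endpoints if they are in the same layer, and otherwise only on the endpoint in the later layer.

Given $\pi$, assign states $z_v\in\{+1,-1\}$, called *on* and *off*, layer by layer:
$$z_v=\operatorname{sign}\Bigl(\sum_{\text{links }uv\text{ acting on }v}\pm w_{uv}+\sum_{\text{wires }u\to v}w_{uv}z_u\Bigr).\tag{6}$$
A link contributes positively when $v$ precedes $u$ in $\pi$. We require that the sum in (6) never vanish.

**Lemma 14.** *For every network there are graph cut functions $f$ and $g$ such that, for every $\pi$, the vertices turned on by (6) form the unique minimizer of $f-h_\pi$ over $2^V$.*

*Proof.* Multiply each weight by $\eta^j$, where $j$ is the later layer of its endpoints. Let $f$ and $g$ be the cut functions of the wires and links, respectively. Then $h_\pi(v)$ is the weight of the links from $v$ to later positions minus the weight of those to earlier positions. With the scaled weights, minimizing $f-h_\pi$ amounts to maximizing
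$$\sum_vz_vh_\pi(v)+\sum_{\text{wires }u\to v}w_{uv}z_uz_v.$$
If a state violates (6), take a violating vertex in the earliest possible layer $j$. Flipping it gains $\Omega(\eta^j)$ and loses $O(\eta^{j+1})$, with constants depending only on the network. For small $\eta$, that state is not optimal. □

Our first layer consists of two vertices joined by a link. They take opposite states in the first iteration and keep them, so the minimizer is always feasible. Reversing every permutation negates every state, so we may condition on which of the two is on. Wires from these two vertices then supply arbitrary constants in (6).

Wires also give copies and monotone threshold gates, which respond within the same iteration. An *inverter* is a vertex $q$ whose only input is a link to a private copy of another vertex, placed in an earlier layer. If $q$ and the copy currently have opposite states, $q$ keeps its state. Otherwise its next state is a fair coin toss. In the first iteration its state is also a fair coin toss.

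### 5.2 A counter

The following counter adapts the construction of Michel and Scott [8], which simplifies that of Monien and Tscheuschner [7].

A counter of height $m$ has spins $y_{j,1},\dots,y_{j,10}\in\{\pm1\}$ at each level $1\le j\le m$, and two spins $y_{0,1},y_{0,10}$ at level $0$. Put
$$D_j=y_{j,2}-y_{j,5}+y_{j,8},\qquad D_{m+1}=-1,\qquad(c_1,\dots,c_9)=(9,7,7,6,4,4,3,1,1),$$
and define
$$\begin{aligned}\Phi={}&5y_{0,1}y_{0,10}+\sum_{j=1}^{m+1}10^jD_jy_{j-1,1}\\&+\sum_{j=1}^m\Bigl(10^j\sum_{i=1}^9c_iy_{j,i}y_{j,i+1}+(y_{j,3}-y_{j,6}+y_{j,9})\,y_{j-1,10}\Bigr).\end{aligned}$$
A *move* flips one spin and increases $\Phi$. In the *start state*, all spins equal $+1$.

**Lemma 15.** *From the start state, exactly one move is available at each step until all spins equal $-1$. The spin $y_{0,1}$ flips $3^m$ times. Before its first flip, and between consecutive flips, there are at least one and at most $4m+1$ other moves.*

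*Proof.* Comparing coefficients shows which value each spin prefers.

- The first spin of level $j$ prefers $\operatorname{sign}D_{j+1}$.
- Spins $3$, $6$ and $9$ prefer the majority of their two neighbors in the level and, respectively, $y_{j-1,10}$, $-y_{j-1,10}$ and $y_{j-1,10}$.
- Every other spin prefers the value of its predecessor in the level.

Suppose that all spins in levels $0,\dots,j$ equal $\xi$. If $D_{j+1}=\xi$, none can move. If $D_{j+1}=-\xi$, we claim that a unique sequence of moves in these levels takes them all to $-\xi$, and that $y_{j,10}$ flips only at the last move. Call this sequence a sweep.

The claim is clear for $j=0$. For $j\ge1$, spins $1$ and $2$ flip first, which makes $D_j=-\xi$. Spin $3$ must wait until the lower levels complete a sweep. Then spins $3,4,5$ flip, which makes $D_j=\xi$, and spin $6$ waits for the reverse sweep. Then spins $6,7,8$ flip, and spin $9$ waits for a third sweep. Finally spins $9$ and $10$ flip. At each stage all other spins have their preferred values, which proves the claim.

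Each sweep contains three sweeps of the lower levels, so $y_{0,1}$ flips $3^m$ times. Its first flip follows $2m$ other moves. Between consecutive flips, $y_{0,10}$ flips once and at most four spins flip in each higher level. □

To realize the counter in one layer of a network, substitute $z_{j,i}=(-1)^iy_{j,i}$. Every quadratic term of $\Phi$ becomes $-wz_uz_v$ with $w>0$, and we make it a link of weight $w$. The linear term becomes a constant in (6). Each vertex has at most four links, and inspection of the weights shows that no signed sum at a vertex vanishes.

If a vertex $v$ is closer to the end of the prefix $A$ than all its neighbors on the same side, the sum in (6) equals $\partial\Phi/\partial z_v$. This has probability at least $1/5$. Any other order shifts the sum in favor of the current state of $v$. Consequently, *in each iteration the counter makes its next move with probability at least $1/5$, and otherwise stays unchanged*.

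We give each counter two control inputs $p$ and $q$ from earlier layers. For a large $\Lambda$, add $\Lambda(z_p+1)$ to (6) at the even positions, and $\Lambda(z_q-1)$ at the odd positions. This has three effects.

- If $p$ is on and $q$ is off, the counter is forced into its start state.
- If both are off, a counter in its start state stays there, because its first move would turn on an odd position.
- If $p$ is off and $q$ is on, the counter runs freely.

### 5.3 Keeping the procedure moving

*Proof of Theorem 13.* Let $m$ be large, and put $K=20m+1$ and $L=100m$. A *clock* is a counter of the least height $\ell$ with $3^\ell>2L$. The network has three parts.

1. **The starter.** Take $K$ inverters with input constantly on, and $K$ with input constantly off. A threshold gate $p^*$ is on exactly when more than $3K/8$ of the first group are on. A threshold gate $q^*$ is off exactly when more than $3K/8$ of the second group are off.
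2. **The main counter and the initial clocks.** One counter of height $m$, and $K$ clocks, have controls $(p^*,q^*)$. Let $b$ be the vertex $(0,1)$ of the main counter.
3. **The restarted clocks.** Each of $K$ further clocks has $p=b$, and has its own inverter of $b$ as $q$. Another $K$ clocks, also driven by $b$, are their mirror images, with on and off interchanged.

There are $O(m\log m)$ vertices. We choose $m=\Theta(n/\log n)$ and pad to $n$ vertices with copies of a constant. Generate each permutation by giving the vertices fresh independent uniform keys, and sorting $A$ and $V-A$ separately.

Each starter inverter agrees with its input with probability $1/2$ after the first iteration, and with probability $1/4$ after the second. Once it disagrees, it does so forever. By Chernoff bounds, with probability $1-2^{-\Omega(m)}$ the counters in part 2 are put in their start states by the first iteration and run freely from then on. Assume that this happens.

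The main counter has at least $3^m$ moves to make. In any $L$ consecutive iterations from the second through iteration $2^m$, it makes more than $10m$ moves except with probability $e^{-5m/2}$. By Lemma 15 and a union bound, with probability $1-2^{-\Omega(m)}$ the vertex $b$ flips in every such interval.

Condition on keys for the starter and the main counter for which these events hold. The clocks, each with its own inverter and copy where present, now evolve independently. Fix an iteration $2\le t\le2^m$. If $b$ flips in it, it is not idle. Otherwise there are two cases.

*The vertex $b$ has not yet flipped.* Then $t\le L$, so each initial clock is still running. It moves in iteration $t$ with probability at least $1/5$.

*The last flip of $b$ was in iteration $\tau$.* Then $t-\tau<L$. By symmetry, suppose that $b$ turned off. Lemma 15 implies that $b$ was on after iterations $\tau-2$ and $\tau-1$. Consider a clock with $p=b$. With probability at least $1/2$, its inverter is off after iteration $\tau-1$. In that event the clock is in its start state, and both it and its inverter are unchanged by iteration $\tau$.

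From then on, the clock waits for its inverter to turn on, and afterwards runs freely. It cannot finish by iteration $t$. So in iteration $t$, either the inverter is still off and flips with probability $1/2$, or the clock moves with probability at least $1/5$. Altogether, this clock or its inverter changes state with probability at least $1/10$.

In both cases, iteration $t$ is idle with probability at most $0.9^K\le8^{-m}$. A union bound over $t$ proves the claim for the cut functions of Lemma 14.

It remains to pass to Gaussians. For a graph with weights $w_{uv}$, let $B$ have zero diagonal and entries $B_{uv}=\sqrt{w_{uv}}$. Expanding the logarithm of the determinant gives, for $\Sigma=I+\varepsilon B$,
$$I_\Sigma(A)=\frac{\varepsilon^2}2\sum_{u\in A,\ v\notin A}w_{uv}+O(\varepsilon^3).$$
Apply this to the wires and to the links with the same $\varepsilon$. There are finitely many permutations, and each has a unique minimizer. For small $\varepsilon$, all these minimizers are unchanged, so the procedure behaves identically.

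For the EAR criterion, take two zero-mean classes with priors $1-\alpha$ and $\alpha$, and with covariances
$$\tfrac12\Sigma_f\qquad\text{and}\qquad\alpha^{-1}\bigl(\Sigma_g-\tfrac{1-\alpha}2\Sigma_f\bigr).$$
Both are positive definite, and the pooled covariance is $\Sigma_g$. Mutual information is invariant under scaling, so the class-conditional term tends to $I_{\Sigma_f}$ as $\alpha\to0$. For small $\alpha$, the minimizers are again unchanged. An additional independent variable serves as the separator. □

The same continuity argument applies to sample covariances once the sample is large enough. Some dependence on $N$ in Theorem 11 is therefore necessary.

## 6 Conclusions

The submodular-supermodular procedure with zero tolerance has no polynomial iteration bound, even for Gaussian mutual informations. When these quantities are estimated from polynomially many examples with at least inverse-polynomial Gaussian noise, the expected number of iterations is polynomial. The latter setting is of the kind in which the procedure was observed to stop quickly.

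The results concern running time only, and say nothing about the quality of the returned set. The exponents and constants in Theorem 11 are large, so that theorem does not give the small degree hoped for in [1]. A factor of $\log n$ remains between the exponents of the worst-case upper and lower bounds. Finally, the function $f$ in Proposition 10 is chosen adversarially. It remains open whether the procedure, continued until it reaches a local minimum, takes polynomial time when both $f$ and $g$ are estimated from noisy data.
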